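\documentclass[letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hR}{\widehat{R}}

\title{Delay and Memory in Bandits:\\ Near-Optimal Regret in Both Worlds and Between Them}
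\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed feedback is cheap when the losses of a multi-armed bandit are i.i.d.\ and expensive when they are adversarial. We determine its cost for the processes in between, which are random but dependent over time. We measure dependence by a \emph{memory} $\tau$. It is $0$ for i.i.d.\ losses, at most of the order of the mixing time for Markovian losses, and at most the horizon $T$ for an arbitrary sequence.

We give one algorithm, which knows neither the memory, the gaps $\Delta_i$ nor the delays, whose regret with $K$ arms is
\[
O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac{\min\{\smax,\tau\}}{\Dmin}\log K+\max\{\smax,\tau\}\log K\Big),
\]
where $\smax$ is the largest number of missing observations. Thus only the smaller of delay and memory is divided by the gap. On arbitrary losses with total delay $D$, the same algorithm has regret $\widetilde O(\sqrt{KT}+\sqrt D)$. A refined form of our bound matches a new lower bound within a factor $O(\log T)$, for every fixed delay, memory, minimal gap and horizon.

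To our knowledge the result is new even without delays. There it shows that the mixing time of a restless bandit costs only an additive, gap-free term, although every algorithm may need $\Omega(\tau/\Dmin^2)$ pulls of suboptimal arms.
\end{abstract}

\section{Introduction}
The applications that motivate delayed feedback, such as advertising, medical trials and pricing, rarely produce independent data. Demand follows the day of the week, and a passing event can favor an inferior action for a while. An agent in such an environment faces two time scales: how long its feedback takes to arrive, and how long the environment remembers its past.

The theory of delayed Multi-armed Bandits (MAB) treats the two extreme values of the second scale. Suppose that every observation is $d$ rounds late. With i.i.d.\ losses the delay adds a term that is linear in $d$ and independent of the horizon \citep{joulani13}. With adversarial losses it adds about $\sqrt{dT}$ \citep{cesa19,zs20}. \citet{slam25} showed that one algorithm can nearly attain both rates. Their algorithm tests whether the losses look i.i.d., and it moves permanently to an adversarial algorithm when the test fails. For a rapidly mixing Markov chain, their results therefore give only the adversarial rate. This raises the following question.

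\begin{center}
\textbf{\textit{What does delay cost when the losses have memory, and can one algorithm pay that cost without knowing the memory?}}
\end{center}

A natural guess is that memory $\tau$ and gap $\Delta$ force regret $\tau/\Delta$, whatever the delay. Indeed, $\tau$ consecutive rounds may carry the information of a single sample, so it takes $\tau/\Delta^2$ rounds to find the best arm. The guess is correct when $d\ge\tau$, and wrong when $d\ll\tau$. A fluctuation that is large enough to slow down learning can be detected. If it outlasts the delay, the agent can profit from it, and the profit pays for the slower learning.

\begin{table}[t]
\caption{Regret bounds, up to constants. Here $\rho=\min\{\smax,\tau\}$ and $H=\sum_{i\neq i^*}\frac{\log T}{\Delta_i}+\frac{\rho\log K}{\Dmin}$. The first row shows the leading term. The lower bound is for a fixed delay $d$, equal gaps $\Delta$ and large $T$, with $\kappa=K+\rho\log K$.}
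\label{tab:comparison}
\begin{center}\small
\begin{tabular}{lll}
\hline
Algorithm & Regime & Regret\\
\hline
\citet{gk19} & mixing, no delay & $\sum_i (1+\tau)\log T/\Delta_i$\\
\hline
\citet{zs20} & adversarial & $\sqrt{KT}+\sqrt{D\log K}$\\
\hline
\citet{slam25} & i.i.d. & $\sum_i(\log T/\Delta_i+\smax\Delta_i/K)$\\
 & adversarial & $\sqrt{KT\log T}+\sqrt{D\log K}$\\
\hline
This paper & memory $\tau$ & $H+\sqrt{H\tau\log K}+\smax\log K$\\
 & memory $\tau$, any gaps & $\sqrt{KT\log T}+\sqrt{\rho T\log K}+\smax\log K$\\
 & adversarial & $\sqrt{KT\log T}+\sqrt{D\log K}+\smax\log K$\\
\hline
Lower bound (this paper) & memory $\tau$ & $\kappa/\Delta+\sqrt{\kappa\tau/\Delta}+d$\\
\hline
\end{tabular}
\end{center}
\end{table}

\medskip\noindent\textbf{Our contributions.} We answer the question up to a logarithmic factor (see Table~\ref{tab:comparison}). All of our upper bounds hold for one algorithm, under arbitrary and unknown delays.
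\begin{itemize}
\item Under memory $\tau$, the delay and the memory are divided by the gap only through their minimum $\rho$ (Theorem~\ref{thm:sto}). Without any assumption on the size of the gaps, the regret is $\widetilde O(\sqrt{(K+\rho)T}+\smax)$.
\item On arbitrary losses the regret is $\widetilde O(\sqrt{KT}+\sqrt D)$ (Theorem~\ref{thm:adv}).
\item For a fixed delay $d$ and gap $\Delta$, the minimax regret is, within a factor $O(\log T)$,
\[
\min\big\{T,\ \sqrt{\kappa T_*}+d\big\},\qquad \kappa=K+\min\{d,\tau\}\log K,\qquad T_*=\min\Big\{T,\ \frac{\kappa}{\Delta^2}+\frac{\tau}{\Delta}\Big\}
\]
(Theorem~\ref{thm:lower}). The stochastic and adversarial rates are the cases $\tau=0$ and $\tau=T$.
\end{itemize}
For example, take two arms, no delay and $\tau=1/\Delta$. Our regret is $O(\log T/\Delta)$, as if the losses were independent. Yet the usual quantity $\Delta\cdot\E[\text{number of suboptimal pulls}]$ can be $\Omega(1/\Delta^2)$ for every algorithm (Theorem~\ref{thm:pulls}). So the bound cannot be obtained by charging each suboptimal pull its gap.

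\subsection{Additional Related work}
\textbf{Delayed feedback.} \citet{wo02} found the cost of a fixed delay under full information, and our lower bound uses their device of repeating each loss. \citet{ms14} adapt to correlations between delayed gradients under full information, and \citet{gj21} and \citet{vdh22} give data-dependent bounds for delayed bandits. Recent work treats linear bandits \citep{szm26} and convex losses \citep{rar26}.

\medskip\noindent\textbf{Bandits with dependent losses.} For restless Markov bandits, \citet{tl12} and \citet{llz13} prove logarithmic regret against the best fixed arm, and \citet{gk19} do so for $\varphi$-mixing rewards. In these bounds a mixing parameter multiplies the logarithmic term. \citet{zbc19} obtain an additive, gap-dependent term for the gap-weighted number of pulls, a quantity that is subject to Theorem~\ref{thm:pulls}. For linear bandits, \citet{acfn25} treat dependent noise and \citet{bhf26} treat Markovian contexts.

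\medskip\noindent\textbf{Best of both worlds.} Algorithms based on testing go back to \citet{bs12} and \citet{ac16}. Regularization-based algorithms and the self-bounding argument were developed by \citet{wl18} and \citet{zs21}, and were extended to delays by \citet{mzs22,mzs24}.

\medskip\noindent\textbf{Techniques.} We borrow arm-dependent log-barrier weights from \citet{wl18} and \citet{ito21}, an entropy term for delays from \citet{zs20} and \citet{vdh22}, and the idea of shrinking late estimates from \citet{jin22}. Trend following with small regret appears in \citet{kp11}, and negative terms in regret bounds were exploited by \citet{alns17}. The new ingredients are a regularizer that is partly linearized at a lazy anchor, and a doubling trick that also doubles after gains.

\section{Settings}
There are $K\ge2$ arms and $T\ge K$ rounds, played as in Protocol~\ref{protocol}. The loss vectors $\ell_t\in[0,1]^K$ form a random process adapted to a filtration $(\F_t)_{t=0}^T$, which is independent of the agent's internal randomness. A deterministic process is an oblivious adversary. The delays are an arbitrary deterministic sequence, unknown to the agent. Without loss of generality $d_t\le T-t$, and \emph{fixed delay $d$} means $d_t=\min\{d,T-t\}$.

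\begin{algorithm}[h]
\floatname{algorithm}{Protocol}
\caption{Delayed MAB}\label{protocol}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State The agent plays $a_t\in[K]$ and suffers $\ell_t(a_t)$.
\State The agent receives $(s,\ell_s(a_s))$ for every $s$ with $s+d_s=t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The regret is
\[
\R_T=\E\Big[\sum_{t=1}^T\ell_t(a_t)\Big]-\min_i\E\Big[\sum_{t=1}^T\ell_t(i)\Big].
\]
Our upper bounds also hold with the minimum inside the expectation.

\begin{definition}[Memory]\label{def:memory}
The losses have memory $\tau\ge0$, with best arm $i^*$ and gaps $\Delta_i\in[0,1]$, where $\Delta_{i^*}=0$, if for every arm $i$, every $0\le t\le T$ and every stopping time $\theta$ with $t\le\theta\le T$,
\[
\E\Big[\sum_{s=t+1}^{\theta}\big(\ell_s(i)-\ell_s(i^*)-\Delta_i\big)\,\Big|\,\F_t\Big]\ge-\tau\qquad\text{almost surely.}
\]
\end{definition}
In words, an observer who sees all past losses and chooses when to move to arm $i$ and back pays the gap in every round, up to a discount of $\tau$. The following examples are verified in Appendix~\ref{app:examples}.
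\begin{enumerate}
\item[(a)] If $\E[\ell_t(i)-\ell_t(i^*)\mid\F_{t-h-1}]\ge\Delta_i$ for all $i$ and $t>h$, the memory is $3h$. The case $h=0$ includes i.i.d.\ losses.
\item[(b)] If $|\E[\ell_{t+n}(i)-\ell_{t+n}(i^*)\mid\F_t]-\Delta_i|\le\varphi_n$ for all $i,t$ and $n\ge1$, the memory is $2\sum_n\varphi_n$. In particular it is $8\tmix$ if the losses are driven by a hidden Markov chain with mixing time $\tmix$, or by independent such chains, one for each arm. The gaps are those of the stationary means.
\item[(c)] If the losses are independent and their means have period $P$, the memory is $2P$. The gaps are those of the means averaged over a period.
\item[(d)] Every process has memory $T$ with zero gaps.
\end{enumerate}

\noindent\textbf{Additional notation.} Let $\sigma(t)=|\{s\le t:s+d_s>t\}|$, $\smax=\max_t\sigma(t)$ and $D=\sum_td_t=\sum_t\sigma(t)$. Let $\Dmin=\min_{i\ne i^*}\Delta_i$ and $\rho=\min\{\smax,\tau\}$. Logarithms are natural, and $e_i$ is the $i$th unit vector. The algorithm uses
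\[
\lambda=\log(eK),\qquad\Lambda=\log(eKT),\qquad c=1/100 .
\]

\section{Algorithm}
Algorithm~\ref{alg:main} runs in stages whose budgets $B$ double. A stage keeps loss estimates $\hL\in\mathbb R^K$ and the sum $L^{\rm alg}$ of its own observed losses. It monitors the estimated regret
\[
\hR=L^{\rm alg}-\min_i\hL(i).
\]

\noindent\textbf{Anchored FTRL.} Within a stage we use Follow-The-Regularized-Leader (FTRL) with
\[
\psi(u)=\sum_i\psi_i(u(i)),\qquad \psi_i(y)=\beta_i\log\frac1y+\gamma(y\log y-y),\qquad \gamma=\frac B\lambda,\qquad\beta_i=\sqrt{10^6+\frac{n_i}{\Lambda}},
\]
where $n_i$ is a weighted count of the pulls of arm $i$. We add a small multiple of the linearization of $\psi$ at an \emph{anchor} $z\in(0,1]^K$. For $Y\in\mathbb R^K$ let
\begin{equation}\label{eq:objective}
F_Y(u)=\ip{Y}{u}+\psi(u)+c\,\big(\psi(z)+\ip{\nabla\psi(z)}{u-z}\big).
\end{equation}
The symbol $p$ always denotes the current minimizer of $F_{\hL}$ over the simplex. It is recomputed after each step of Procedure~\ref{alg:stage}.

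\begin{algorithm}[t]
\caption{Two-sided doubling}\label{alg:main}
\begin{algorithmic}[1]
\Require Number of arms $K$, number of rounds $T$.
\For{$k=1,2,\dots$, until $T$ rounds have been played}
\State Run Procedure~\ref{alg:stage} with budget $B_k=2000\cdot2^kK\Lambda$, ignoring all feedback from earlier stages.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\floatname{algorithm}{Procedure}
\caption{A stage of Anchored FTRL}\label{alg:stage}
\begin{algorithmic}[1]
\Require Budget $B$.
\State $\hL=0$, $L^{\rm alg}=0$, and $n_i=0$, $z(i)=1/K$ for all $i$.
\For{each remaining round $t$}
\State Store $p_t=p$ and $z_t=z$. Play $a_t\sim p_t$.
\For{each round $s$ of this stage whose feedback arrives now, in increasing order, with $a=a_s$}
\State \textbf{Step 1.} Let $\hl_s=\frac{\ell_s(a)}{p_s(a)}\min\big\{1,\frac{z_s(a)}{z(a)}\big\}\,e_a$. Add $\hl_s$ to $\hL$ and $\ell_s(a)$ to $L^{\rm alg}$.
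\State \textbf{Step 2.} Add $1-p(a)$ to $n_a$.
\State \textbf{Step 3.} Let $J=\{i:|\log(p(i)/z(i))|\ge1\}$. Set $z(i)=p(i)$ for all $i\in J$ at once.
\State \textbf{if} $\hR<-20B$ \textbf{then return} \Comment{the stage wins}
\State \textbf{if} $\hR>5B$ or $\Lambda\sum_i\beta_i>B/2$ \textbf{then return} \Comment{the stage fails}
\EndFor
\State \textbf{if} over $\gamma/32$ rounds of this stage await feedback \textbf{then return} \Comment{the stage fails}
\EndFor
\end{algorithmic}
\end{algorithm}

With a fixed regularizer, full-information FTRL never has negative regret \citep{gm16}: it gives back whatever it gains during a temporary trend. The anchor changes this. Between resets the added term is linear, so the learning rate is $1+c$ times larger over short periods than over long ones. The agent therefore leaves a deteriorating arm early and joins an improving arm early. Each reset in Step~3 locks in the resulting gain.

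\medskip\noindent\textbf{Two-sided doubling.} A stage also ends when it is far \emph{ahead} of every arm. Its gain then pays for the next stage, whose budget is twice as large. Because of this rule, the anchor can typically travel only a distance $O(\log K)$ during a stage. That is what limits the effect of memory.

\section{Stochastic analysis}
\begin{theorem}\label{thm:sto}
Suppose that the losses have memory $\tau$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:gapfree}
\R_T\le O\big(\sqrt{KT\log T}+\sqrt{\rho T\log K}+\smax\log K\big).
\end{equation}
If also $\Dmin>0$, then
\begin{equation}\label{eq:gap}
\R_T\le O\big(H+\sqrt{H\tau\log K}+\smax\log K\big),\qquad H=\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac{\rho\log K}{\Dmin}.
\end{equation}
\end{theorem}

Since $\sqrt{H\tau\log K}\le H+\tau\log K$, the bound in the abstract follows. Example~(b) gives the following special case, in which the algorithm needs no information about the chains.

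\begin{corollary}
In a restless Markov bandit with mixing time $\tmix$, a unique best arm and no delays, $\R_T\le O\big(\sum_{i\ne i^*}\log T/\Delta_i+\tmix\log K\big)$.
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:sto}]
The complete proof is in Appendices~\ref{app:notation}--\ref{app:sto}. It suffices to show that a stage fails with probability at most $1/4$ once $B$ exceeds a constant times the claimed bound (Lemma~\ref{lem:doubling}).

\textbf{Movement is profitable.} Let $U$ be the sum of $\beta_i+\gamma p(i)$ over all resets of the stage. We prove that $\hR\le4B-U/2000+\cE$, where $\cE$ collects the estimation error and the effect of the delay (Lemma~\ref{lem:stage}). While $\cE\le B$, the stage wins as soon as $U$ is a large multiple of $B$. We may therefore assume that $U=O(B)$, so the anchor travels a distance $O(\log K)$.

\textbf{A slow anchor pays the gaps.} The normalized anchor is within a constant factor of $p$ in each coordinate, and it has regret $O(B+U)$ when viewed as a strategy. By Definition~\ref{def:memory}, a strategy can save only $\tau$ for each unit of distance that it travels. Hence the expected numbers of pulls $N_i$ in the stage satisfy
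\[
\textstyle\sum_i\Delta_iN_i\le O(B+\tau\log K)
\]
(Lemma~\ref{lem:pulls}). This bound holds for each stage, although the whole run may use many more suboptimal pulls.

\textbf{The cost of delay.} We compare $p_t$ with a shadow iterate $q_t$ that also knows the true loss vectors of the missing rounds. Let $N=\sum_{i\ne i^*}N_i$. The two iterates agree within a factor $1+O(\smax/\gamma)$, so their losses differ by $O(\smax N/\gamma)$. When $\tau<\smax$ we use instead that both iterates move slowly, which replaces $\smax$ by $\tau$ in this term (Lemma~\ref{lem:drift}).

Together these bound the failure probability by $O\big((H+\smax\log K+\sqrt{H(B+\tau\log K)})/B\big)$, which gives \eqref{eq:gap}. Using $N\le T$ gives \eqref{eq:gapfree}.
\end{proof}

\section{Adversarial Analysis}
\begin{theorem}\label{thm:adv}
For arbitrary losses, Algorithm~\ref{alg:main} satisfies
\[
\R_T\le O\big(\sqrt{KT\log T}+\sqrt{D\log K}+\smax\log K\big).
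\]
\end{theorem}
\begin{proof}[Proof sketch]
The stage inequality needs no assumption on the losses. The estimation error is $O(\sqrt{KT\log T})$, and the comparison with the shadow iterate costs $O(D/\gamma)$. Both are a small fraction of $B$ once $B$ exceeds a constant times the stated bound. Appendix~\ref{app:adv} has the details.
\end{proof}

If $\smax$ observations are missing at once, the $j$th most recent of them has delay at least $j$. So $\smax\le\sqrt{2D}$, and the regret is $\widetilde O(\sqrt{KT}+\sqrt D)$.

\section{Lower bounds}
\begin{theorem}\label{thm:lower}
Fix a delay $d\ge0$, a memory $\tau\ge0$ and $\Delta\in[0,1/4]$. Let $\kappa=K+\min\{d,\tau\}\log K$, let $T_*=\min\{T,\kappa/\Delta^2+\tau/\Delta\}$ (with $T_*=T$ if $\Delta=0$), and let
\[
\R^*=\min\{T,\sqrt{\kappa T_*}+d\}.
\]
Over the processes with memory $\tau$ and $\Delta_i=\Delta$ for all $i\neq i^*$, every algorithm has worst-case regret $\Omega(\R^*)$, even if it knows $d$, $\tau$ and $\Delta$. Algorithm~\ref{alg:main} has regret $O(\R^*\log T)$ on all of them.
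\end{theorem}
\begin{proof}[Proof sketch]
Repeating each loss about $\min\{d,\tau\}$ times slows down learning, and the delay prevents the agent from exploiting the repetitions. This accounts for $\kappa/\Delta^2$. The term $\tau/\Delta$ comes from processes in which the best arm earns its gap in rare periods of length about $\tau$. Until the first such period, the agent faces a worst-case instance. The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:pulls}
Let $0<\Delta\le1/8$. For every algorithm, even without delays, there is a process with memory $\tau$ and gaps $\Delta$ on which the expected number of suboptimal pulls is $\Omega(\min\{T,(1+\tau)\log K/\Delta^2\})$.
\end{theorem}

\section{Discussion}
Delay alone and memory alone each cost an additive term. They become expensive only together, and one algorithm adapts to both. Several gaps remain. Our minimax bounds differ by a factor $O(\log T)$, and we have not optimized the constants. On exactly i.i.d.\ losses, the term $\smax\sum_i\Delta_i/K$ of \citet{slam25} is smaller than our $\smax\log K$, and our logarithmic bound needs a unique best arm. Our adversarial bound does not include the skipping refinement of \citet{zs20}. Finally, it would be interesting to know whether the same law holds for linear and contextual bandits, or when the agent's actions affect the hidden state.

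\begin{thebibliography}{99}\small
\bibitem[Ab\'el\`es et~al.(2025)]{acfn25} B.~Ab\'el\`es, E.~Clerico, H.~Flynn, and G.~Neu. Linear bandits with non-i.i.d.\ noise. arXiv preprint, 2025.
\bibitem[Agarwal et~al.(2017)]{alns17} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[Auer et~al.(2002)]{acfs02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Computing}, 2002.
\bibitem[Auer and Chiang(2016)]{ac16} P.~Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
\bibitem[Bubeck and Slivkins(2012)]{bs12} S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem[Buyukkalayci et~al.(2026)]{bhf26} K.~Buyukkalayci, O.~Hanna, and C.~Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.
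\bibitem[Cesa-Bianchi et~al.(2019)]{cesa19} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Delay and cooperation in nonstochastic bandits. \emph{JMLR}, 2019.
\bibitem[Gofer and Mansour(2016)]{gm16} E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 2016.
\bibitem[Gordin(1969)]{gordin69} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Dokl.\ Akad.\ Nauk SSSR}, 1969.
\bibitem[Gr\"unew\"alder and Khaleghi(2019)]{gk19} S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless bandit problem. \emph{JMLR}, 2019.
\bibitem[Gy\"orgy and Joulani(2021)]{gj21} A.~Gy\"orgy and P.~Joulani. Adapting to delays and data in adversarial multi-armed bandits. \emph{ICML}, 2021.
\bibitem[Ito(2021)]{ito21} S.~Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. \emph{COLT}, 2021.
\bibitem[Jin et~al.(2022)]{jin22} T.~Jin, T.~Lancewicki, H.~Luo, Y.~Mansour, and A.~Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. \emph{NeurIPS}, 2022.
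\bibitem[Joulani et~al.(2013)]{joulani13} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem[Kapralov and Panigrahy(2011)]{kp11} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NeurIPS}, 2011.
\bibitem[Liu et~al.(2013)]{llz13} H.~Liu, K.~Liu, and Q.~Zhao. Learning in a changing world: restless multiarmed bandit with unknown dynamics. \emph{IEEE Trans.\ Inf.\ Theory}, 2013.
\bibitem[Masoudian et~al.(2022)]{mzs22} S.~Masoudian, J.~Zimmert, and Y.~Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. \emph{NeurIPS}, 2022.
\bibitem[Masoudian et~al.(2024)]{mzs24} S.~Masoudian, J.~Zimmert, and Y.~Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. \emph{NeurIPS}, 2024.
\bibitem[McMahan and Streeter(2014)]{ms14} H.~B. McMahan and M.~Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. \emph{NeurIPS}, 2014.
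\bibitem[Ryabchenko et~al.(2026)]{rar26} A.~Ryabchenko, I.~Attias, and D.~M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
\bibitem[Schlisselberg et~al.(2025)]{slam25} O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
\bibitem[Schlisselberg et~al.(2026)]{szm26} O.~Schlisselberg, M.~Zhang, and Y.~Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
\bibitem[Tekin and Liu(2012)]{tl12} C.~Tekin and M.~Liu. Online learning of rested and restless bandits. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.
\bibitem[van~der Hoeven and Cesa-Bianchi(2022)]{vdh22} D.~van~der Hoeven and N.~Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. \emph{AISTATS}, 2022.
\bibitem[Wei and Luo(2018)]{wl18} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
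\bibitem[Weinberger and Ordentlich(2002)]{wo02} M.~Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans.\ Inf.\ Theory}, 2002.
\bibitem[Zadorozhnyi et~al.(2019)]{zbc19} O.~Zadorozhnyi, G.~Blanchard, and A.~Carpentier. Restless dependent bandits with fading memory. arXiv preprint, 2019.
\bibitem[Zimmert and Seldin(2020)]{zs20} J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
\bibitem[Zimmert and Seldin(2021)]{zs21} J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
\end{thebibliography}

\appendix
\section{Notations}\label{app:notation}
We write $\sigma=\smax$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Note that $\lambda\asymp\log K$, $\Lambda\asymp\log T$ and $1\le\lambda\le\Lambda$. Let $x_t(i)=\ell_t(i)-\ell_t(i^*)$. In Appendices~\ref{app:general} and~\ref{app:adv} the losses are arbitrary and $i^*$ is any fixed arm.

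Fix a stage with budget $B$. A round of the stage is \emph{pending} from the moment it is played until Step~1 is applied to it, and then it is \emph{processed}. We use the following quantities.
\begin{center}
\begin{tabular}{l|l}
$M$ & the set of pending rounds\\
$Y=\hL+\sum_{s\in M}\ell_s$ & the shadow cumulative loss\\
$q$, $V$ & the minimizer and the minimum of $F_Y$ over the simplex\\
$w=z/\|z\|_1$ & the normalized anchor\\
$U$ & the sum of $\sum_{i\in J}(\beta_i+\gamma p(i))$ over all Steps~3 so far\\
$A$ & the sum of $1-p(i^*)$ over all plays and all Steps~1 so far
\end{tabular}
\end{center}
The state changes through four kinds of \emph{events}. Playing round $t$ adds $\ell_t$ to $Y$. Step~1 for round $s$ adds $\hl_s-\ell_s$ to $Y$. Steps~2 and~3 change $\beta$ and $z$ and leave $Y$ unchanged. The vectors $p_t,q_t,z_t,w_t$ are the values just before round $t$ is played. Without a subscript, we mean the value just before the event under discussion.

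Each $a_t$ is generated from $p_t$ and a fresh uniform coin. We use two filtrations.
\begin{itemize}
\item[(P1)] The order of arrivals is deterministic, and the algorithm does not use $a_s$ before its feedback arrives. Condition on all losses and on the coins of the rounds that arrive before $s$. This determines whether $s$ is processed and the state at that moment, while $a_s\sim p_s$. In particular, $\ell_s(i)-\hl_s(i)$ has conditional mean $b_s(i)=\ell_s(i)\,(1-z_s(i)/z(i))_+$, and
\begin{equation}\label{eq:bias}
b_s\ge0,\qquad\ip{z}{b_s}\le\|z-z_s\|_1 .
\end{equation}
\item[(P2)] The state before round $t$ is determined by $\F_{t-1}$ and the coins. Martingale differences for $(\F_t)$ remain martingale differences when all the coins are added to every $\F_t$.
\end{itemize}
The symbols $\Pb_B$ and $\E_B$ denote conditioning on the event that the stage with budget $B$ is started. Sums over the stage vanish outside this event, so on such sums $\E_B$ is $\E$ divided by a constant. Hence, if $\xi_j$ are martingale differences that vanish outside the stage, then by Doob's inequality
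\begin{equation}\label{eq:doob}
\E_B\sum_j\xi_j=0,\qquad \E_B\max_n\Big|\sum_{j\le n}\xi_j\Big|\le2\Big(\E_B\sum_j\xi_j^2\Big)^{1/2}.
\end{equation}

\section{General Lemmas}\label{app:general}
\subsection{Stability}
The stopping rules ensure that throughout a stage
\begin{equation}\label{eq:basic}
\beta_i\ge1000,\qquad\Lambda\sum_i\beta_i\le B,\qquad\sum_i\beta_i\le\gamma,\qquad|M|\le\gamma/16 .
\end{equation}
Indeed, $\Lambda\sum_i\beta_i\le B/4$ initially, and Step~2 increases it by at most $1$. A play increases $|M|$ by $1$, and $\gamma\ge8000$.

\begin{lemma}\label{lem:perturb}
Assume $\sum_i\beta_i\le\gamma$. Let $u$ and $u'$ minimize $\ip{g}{\cdot}+\psi$ and $\ip{g+f}{\cdot}+\psi$ over the simplex, with minima $v$ and $v'$. Let $k_i=\beta_i/u(i)+\gamma$ and $h_i=u(i)/k_i$. If $|f(i)|\le\varepsilon k_i$ for all $i$ and $0<\varepsilon\le1/16$, then
\[
\max_i\Big|\log\frac{u'(i)}{u(i)}\Big|\le4\varepsilon,\qquad
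\|u'-u\|_1\le4\sum_ih_i|f(i)|,\qquad
v'-v\ge\ip{u}{f}-\sum_ih_if(i)^2 .
\]
\end{lemma}
\begin{proof}
For $r\in[0,1]$ let $u_r$ and $v_r$ be the minimizer and the minimum for $g+rf$, and define $k_i(r)$ and $h_i(r)$ from $u_r$. The minimizer is interior and smooth in $r$, and $\psi_i''(u_r(i))=1/h_i(r)$. Differentiating the optimality conditions gives
\[
\frac{d}{dr}\log u_r(i)=-\frac{f(i)-\bar f_r}{k_i(r)},\qquad\bar f_r=\frac{\sum_jh_j(r)f(j)}{\sum_jh_j(r)} .
\]
By Cauchy--Schwarz, $\sum_jh_j(r)\ge1/\sum_ju_r(j)k_j(r)\ge1/(2\gamma)$. As long as $|\log(u_r(i)/u(i))|\le4\varepsilon$ for all $i$, we have $|f(i)|\le\varepsilon e^{1/4}k_i(r)$, and so $|\bar f_r|\le2\gamma\varepsilon e^{1/4}$. The derivative above is then at most $3e^{1/4}\varepsilon<4\varepsilon$ in absolute value. By continuity, the first claim holds on all of $[0,1]$.

It follows that $h_i(r)\le e^{1/2}h_i\le2h_i$. Therefore $\|\dot u_r\|_1=\sum_ih_i(r)|f(i)-\bar f_r|\le4\sum_ih_i|f(i)|$, which gives the second claim. Finally, $\dot v_r=\ip{u_r}{f}$ and $\ddot v_r=-\sum_ih_i(r)(f(i)-\bar f_r)^2\ge-2\sum_ih_if(i)^2$, which gives the third.
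\end{proof}

Note that $h_i\le\min\{u(i)/\gamma,\,u(i)^2/\beta_i\}$. Adding a constant to all coordinates of $f$ changes neither $u'$ nor $v'-v-\ip uf$, so we may shift $f$ before applying the lemma. The lemma also covers Steps~2 and~3, for $u=p$ and for $u=q$.
\begin{itemize}
\item If Step~2 increases $\beta_a$ by $\delta\le1$, the old minimizer $u$ minimizes the new objective minus $\ip f\cdot$, where $f=-\delta\,(1/u(a)+c/z(a))\,e_a$.
\item Step~3 adds an affine function to the objective. Its slope is $f(i)=c\,(\psi_i'(p(i))-\psi_i'(z(i)))$ for $i\in J$ and $0$ elsewhere.
\end{itemize}

\begin{lemma}\label{lem:invariant}
Throughout a stage, $|\log(p(i)/z(i))|\le1.15$ and $|\log(q(i)/p(i))|\le4|M|/\gamma\le1/4$ for all $i$. In particular $p(i)\asymp q(i)\asymp z(i)\asymp w(i)$. In every Step~1, $\ip{p}{\hl_s}\le12$ and $\ip{q}{\hl_s}\le12$.
\end{lemma}
\begin{proof}
The bound on $q/p$ is Lemma~\ref{lem:perturb} with $f=\sum_{s\in M}\ell_s$. We show by induction that $|\log(p(i)/z(i))|\le1.1$ after every Step~3. Initially $p=z$.

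In Step~1 the induction hypothesis gives $\ip p{\hl_s}\le\frac{p(a)}{z(a)}\cdot\frac{z_s(a)}{p_s(a)}\le e^{2.2}<10$, and so $\ip q{\hl_s}\le e^{2.45}<12$. Since $\beta_a\ge1000$, Lemma~\ref{lem:perturb} applies to $p$ with $\varepsilon=0.01$. In Step~2 we have $|f(a)|\le2/p(a)$, so it applies with $\varepsilon=0.002$. Before Step~3 the log-ratios are therefore at most $1.15$ in absolute value. In Step~3,
\begin{equation}\label{eq:slope}
|f(i)|=c\Big(\frac{\beta_i}{p(i)}\Big|\frac{p(i)}{z(i)}-1\Big|+\gamma\Big|\log\frac{p(i)}{z(i)}\Big|\Big)\le2.2\,c\Big(\frac{\beta_i}{p(i)}+\gamma\Big)\qquad(i\in J).
\end{equation}
The reset leaves all log-ratios below $1$ in absolute value, and recomputing $p$ changes them by at most $8.8c<0.1$.
\end{proof}

\subsection{The stage inequality}
\begin{lemma}\label{lem:gain}
Each Step~3 increases $V$ by at least $1/2000$ times the increase of $U$.
\end{lemma}
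\begin{proof}
Let $\omega(r)=e^r-1-r$. The Bregman divergence of $\psi_i$ is $D_i(y,y')=\beta_i\omega(r)+\gamma y\,\omega(-r)$, where $r=\log(y/y')$. Step~3 adds to $F_Y$ the affine function
\[
u\mapsto c\sum_{i\in J}\big[D_i(u(i),z(i))-D_i(u(i),p(i))\big].
\]
For $i\in J$ we have $|\log(q(i)/z(i))|\ge3/4$ and $|\log(q(i)/p(i))|\le1/4$. Also $\omega(r)\ge0.22$ for $|r|\ge3/4$, and $\omega(r)\le0.04$ for $|r|\le1/4$. So at $u=q$ the $i$th bracket is at least $0.18(\beta_i+\gamma q(i))$. By \eqref{eq:slope}, the slope satisfies $|f(i)|\le3c(\beta_i/q(i)+\gamma)$. By Lemma~\ref{lem:perturb}, $V$ increases by at least
\[
(0.18c-9c^2)\sum_{i\in J}(\beta_i+\gamma q(i))\ge0.0009\,e^{-1/4}\sum_{i\in J}(\beta_i+\gamma p(i)).\qedhere
\]
\end{proof}

Define the delay term and the noise term as the running sums
\[
\cD=\sum_{t\text{ played}}\ip{p_t-q_t}{\ell_t},\qquad
\cZ=\sum_{s\text{ processed}}\big(\ell_s(a_s)-\ip{p_s}{\ell_s}-\ip{q}{\hl_s-\ell_s}\big).
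\]

\begin{lemma}\label{lem:stage}
There is a universal constant $C_0$ such that after every Step~3,
\[
\hR\le4B-\frac{U}{2000}+\cE,\qquad\text{where}\quad\cE=\cD+\cZ+\frac{\|\hL\|_1}{KT}+C_0\Big(\sum_i\sqrt{\Lambda n_i}+\frac A\gamma\Big).
\]
Moreover, after every play or Step~3, the total $\ell_1$ distance travelled by $p$ and $q$ is $\lesssim1+(A+\sum_in_i+U)/\gamma$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:perturb} to $q$ at each event.

\emph{A play.} Take $f=x_t$. Then $V$ increases by at least $\ip{q_t}{\ell_t}-(1-q_t(i^*))/\gamma$, and $q$ moves by at most $4(1-q_t(i^*))/\gamma$.

\emph{Step 1.} Take $f=f'-x_s$, where $f'(i)=\hl_s(i)-\ip q{\hl_s}$. By Lemma~\ref{lem:invariant}, $|f'(a)|\le12(1-q(a))/q(a)$ and $|f'(i)|\le12$ for $i\ne a$. Hence $|f(i)|\le13/q(i)\le k_i/16$. Since $\beta_a\le\gamma$, the value $V$ increases by at least
\[
\ip q{\hl_s-\ell_s}-O\Big(\frac{1-q(a)}{\beta_a}+\frac{1-q(i^*)}{\gamma}\Big),
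\]
and $q$ moves by $\lesssim((1-q(a))+(1-q(i^*)))/\gamma$. By Lemma~\ref{lem:invariant}, $1-q(a)$ is comparable to the increment of $n_a$ in the Step~2 that follows. Also $\beta_a\ge\sqrt{(n_a+1)/\Lambda}$. So the terms $(1-q(a))/\beta_a$ sum to $\lesssim\sum_i\sqrt{\Lambda n_i}$.

\emph{Step 2.} Increasing $\beta_a$ by $\delta$ adds $\delta[\log(1/u(a))+c\log(1/z(a))+c-c\,u(a)/z(a)]$ to $F_Y(u)$. At the new minimizer this is at least $-\delta$. So $V$ decreases by at most $\delta$, and $q$ moves by $\lesssim\delta/\gamma$. The increments $\delta$ sum to at most $\gamma$.

\emph{Step 3.} Lemma~\ref{lem:gain} applies, and $q$ moves by $\lesssim\sum_{i\in J}p(i)$. These movements sum to $\lesssim U/\gamma$.

The same bounds on movement hold for $p$, which proves the last claim. Let $V_0$ be the initial value of $V$. Summing over the events, and using $\sum_{t\text{ played}}\ip{p_t}{\ell_t}\ge\sum_{s\text{ processed}}\ip{p_s}{\ell_s}$, we get
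\[
V-V_0\ge L^{\rm alg}-\cD-\cZ+\frac U{2000}-\gamma-C_0\Big(\sum_i\sqrt{\Lambda n_i}+\frac A\gamma\Big).
\]
Initially $q=z$ is uniform, so $V_0\ge-(1+c)B$. For the other direction, let $j$ minimize $\hL(j)$, and let $u$ be $(1-1/T)e_j$ plus $1/(KT)$ in each coordinate. By convexity of $\psi$ and \eqref{eq:basic},
\[
V\le\ip Yu+(1+c)\psi(u)\le\hL(j)+\frac{\|\hL\|_1}{KT}+\frac\gamma{16}+(1+c)B .
\]
The claim follows because $\gamma+\gamma/16+2(1+c)B\le4B$.
\end{proof}

\subsection{The probability of failure}
In the analysis of a stage we assume from now on that $B\ge32\sigma\lambda$, so the stage cannot fail because of pending rounds. We \emph{cut} the stage after the first Step~3 with $U>50000B$, if there is one. The cut is used only in the analysis. All sums, maxima and final values below refer to the cut stage. Let
\[
N_i=\E_B\sum_{t\text{ played}}p_t(i),\qquad N=\sum_{i\ne i^*}N_i,\qquad S=\sum_{i\ne i^*}\sqrt{\Lambda N_i},\qquad\overline{\cD}=\E_B\max\cD,
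\]
where the maximum includes the empty sum. Note that $\Lambda N\le S^2\le KT\Lambda$.

\begin{lemma}\label{lem:cut}
In the cut stage:
\begin{enumerate}
\item[(i)] $U\lesssim B$, and $z$ and $w$ travel a total $\ell_1$ distance $\lesssim\lambda$;
\item[(ii)] $\sum_{s\text{ processed}}\|z-z_s\|_1\lesssim\sigma\lambda$;
\item[(iii)] $\E_BA+\E_Bn_{i^*}\lesssim N+\sigma\lambda$, and $\E_Bn_i\le N_i$ for $i\ne i^*$;
\item[(iv)] the expected distance travelled by $p$ and $q$ is $\lesssim\lambda+N/\gamma$;
\item[(v)] $\overline{\cD}\lesssim\min\{D,\sigma N\}/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) One Step~3 adds at most $2\gamma$ to $U$, and it moves $z$ and $w$ by $\lesssim\sum_{i\in J}p(i)$. The total distance is $\lesssim U/\gamma\lesssim\lambda$.

(ii) At most $\sigma$ rounds are pending during any Step~3, so each move of $z$ is counted at most $\sigma$ times.

(iii) When round $s$ is processed, $1-p(i^*)\lesssim\sum_{i\ne i^*}z(i)\lesssim1-p_s(i^*)+\|z-z_s\|_1$. With (ii) this bounds $\E_BA$. By Lemma~\ref{lem:invariant}, $n_{i^*}\lesssim A$. For $i\ne i^*$, the increment of $n_i$ has conditional mean at most $p_s(i)$ by (P1).

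(iv) This follows from Lemma~\ref{lem:stage}, (i) and (iii).

(v) At most $\sigma(t-1)$ rounds are pending before round $t$. By Lemma~\ref{lem:invariant},
\[
|\ip{p_t-q_t}{\ell_t}|=|\ip{p_t-q_t}{x_t}|\lesssim\sigma(t-1)\,(1-p_t(i^*))/\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fail}
$\Pb_B(\text{the stage fails})\lesssim(K\Lambda+\sigma\lambda+S+\overline{\cD})/B$.
\end{lemma}
\begin{proof}
Suppose that $\cE\le B$ and $\Lambda\sum_i\beta_i\le B/2$ throughout the cut stage. By Lemma~\ref{lem:stage}, $\hR\le5B$ there, so no failure occurs up to the cut. If the cut is reached, then $\hR<5B-25B$ and the stage wins at that moment. By Markov's inequality, it remains to bound $\E_B[\max\cE+\Lambda\sum_i\beta_i]$. We may assume $S\le B$.

We have $\Lambda\sum_i\beta_i\le1000K\Lambda+\sum_i\sqrt{\Lambda n_i}$. By Jensen's inequality and Lemma~\ref{lem:cut}(iii),
\[
\E_B\sum_i\sqrt{\Lambda n_i}\lesssim S+\sqrt{\Lambda(N+\sigma\lambda)}\lesssim S+\Lambda+\sigma\lambda,\qquad
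\frac{\E_BA}\gamma\lesssim\frac{S^2}B+\lambda\le S+\Lambda .
\]
By (P1), $\E_B\|\hL\|_1\le KT$. By \eqref{eq:bias}, the increment of $\cZ$ for round $s$ has conditional mean $\ip q{b_s}\lesssim\|z-z_s\|_1$. This increment is bounded by a constant, and it takes one fixed value when $a_s=i^*$. So its conditional variance is $\lesssim1-p_s(i^*)$. Lemma~\ref{lem:cut}(ii) and \eqref{eq:doob} give $\E_B\max\cZ\lesssim\sigma\lambda+\sqrt N\le\sigma\lambda+S$.
\end{proof}

\subsection{Summing over the stages}
\begin{lemma}\label{lem:doubling}
If $\Pb_B(\text{the stage fails})\le1/4$ for every stage with $B\ge B^*$, then $\R_T\lesssim B^*+K\Lambda$.
\end{lemma}
\begin{proof}
Here the stages are not cut. Let $X_k$ be the value of $\hR+|M|$ at the end of stage $k$, or $0$ if that stage is not started. Let $j$ be the best arm in hindsight. It is a function of the losses, so by (P1) and \eqref{eq:bias} the estimates $\hl_s(j)$ are biased downward. Each unprocessed round costs at most $1$. Hence
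\[
\R_T\le\E\sum_t(\ell_t(a_t)-\ell_t(j))\le\sum_k\E X_k .
\]
Step~1 increases $\hR$ by at most $1$. Thus $X_k\le6B_k$ always, and $X_k\le-19B_k$ if stage $k$ wins.

Let $\pi_k$, $\pi_k^{\rm win}$ and $\pi_k^{\rm fail}$ be the probabilities that stage $k$ is started, wins and fails. Let $k^*$ be the first index with $B_{k^*}\ge B^*$. For $k\ge k^*$ we have $\pi_k^{\rm win}\ge\pi_{k+1}-\pi_k^{\rm fail}\ge\pi_{k+1}-\pi_k/4$, and so
\[
\E X_k\le6B_k\pi_k-24B_k\pi_k^{\rm win}\le12B_k\pi_k-12B_{k+1}\pi_{k+1}.
\]
These terms telescope to at most $12B_{k^*}$. The earlier stages contribute at most $6B_{k^*}$. Finally, $B_{k^*}\le\max\{B_1,2B^*\}$.
\end{proof}

\section{Stochastic}\label{app:sto}
\subsection{Examples of memory}\label{app:examples}
Let $y_s=x_s(i)-\Delta_i\in[-2,1]$.

(a) The indicator of $t<s-h\le\theta$ is $\F_{s-h-1}$-measurable, so the sum of $y_s$ over these $s\le T$ has nonnegative mean given $\F_t$. To obtain the sum over $t<s\le\theta$, we add at most $h$ terms and remove at most $h$ terms. This costs at most $3h$.

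(b) Write $\sum_{s=t+1}^\theta y_s=\sum_{s=t+1}^Ty_s-\sum_{s=\theta+1}^Ty_s$, and condition the two sums on $\F_t$ and $\F_\theta$. For a Markov chain, the total variation distance to stationarity after $n$ steps is at most $2^{-\lfloor n/\tmix\rfloor}$. So we may take $\varphi_n=2\cdot2^{-\lfloor n/\tmix\rfloor}$, whose sum is at most $4\tmix$.

(c) By optional stopping we may replace $y_s$ by $\E y_s$. Complete periods then sum to zero.

(d) Each of the at most $T$ terms is at least $-1$.

\subsection{Regret Analysis}
The next lemma is a one-sided version of the martingale decomposition of \citet{gordin69}.

\begin{lemma}\label{lem:decomposition}
Under memory $\tau$ we can write $x_t=\mu_t+\xi_t+g_t-g_{t-1}$, where $\mu_t$ is predictable with $\mu_t(i)\ge\Delta_i$, the $\xi_t$ are martingale differences, and $g_t\in[0,\tau]^K$ is adapted. All three vanish in coordinate $i^*$. With $G_t(i)=(\tau-g_t(i))^2$,
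\[
\E[\xi_t(i)^2\mid\F_{t-1}]\le2+4\tau+2\,\E[G_t(i)-G_{t-1}(i)\mid\F_{t-1}].
\]
\end{lemma}
\begin{proof}
Fix $i$ and omit it. Write $\E_{t-1}$ for conditioning on $\F_{t-1}$. Let $g_T=0$ and $g_{t-1}=\max\{0,\E_{t-1}[\Delta-x_t+g_t]\}$. By backward induction, $g_t=\E[\sum_{s=t+1}^\theta(\Delta-x_s)\mid\F_t]$, where $\theta$ is the first $s\ge t$ with $g_s=0$. Hence $g_t\le\tau$. Set
\[
\mu_t=g_{t-1}+\E_{t-1}[x_t-g_t]\ge\Delta,\qquad\xi_t=x_t-g_t-\E_{t-1}[x_t-g_t].
\]
Since $\E_{t-1}g_t\le g_{t-1}+1$, we have $(\E_{t-1}[\tau-g_t])^2\ge(\tau-g_{t-1}-1)_+^2\ge G_{t-1}-2\tau$. So the conditional variance of $g_t$ is at most $\E_{t-1}[G_t-G_{t-1}]+2\tau$. That of $x_t$ is at most $1$.
\end{proof}

For vectors $v_1,\dots,v_T$ let $\TV(v)=\sum_{t=0}^T\|v_{t+1}-v_t\|_1$, with $v_0=v_{T+1}=0$. If $y_0,\dots,y_T\in[0,r]^K$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{t=1}^n\ip{v_t}{y_t-y_{t-1}}\Big|\le r\,\TV(v)\qquad\text{for all }n\le T.
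\end{equation}
We set $p_t=q_t=w_t=0$ for rounds outside the cut stage. These sequences are predictable by (P2), and $\TV(w)\lesssim\lambda$ by Lemma~\ref{lem:cut}(i).

\begin{lemma}\label{lem:pulls}
Under memory $\tau$, $\ \sum_i\Delta_iN_i\lesssim\E_B\sum_t\ip{w_t}{\mu_t}\lesssim B+\tau\lambda$.
\end{lemma}
\begin{proof}
The first inequality follows from $p_t\asymp w_t$ and $\mu_t(i)\ge\Delta_i$. For the second, we first bound the regret of the anchor. At every moment the optimality conditions for $q$ read $Y(i)+\psi_i'(q(i))+c\,\psi_i'(z(i))=\nu$ for a scalar $\nu$. By Lemma~\ref{lem:invariant},
\begin{equation}\label{eq:kkt}
Y(i)=\nu-(1+c)\gamma\log w(i)+\zeta(i),\qquad-O(\gamma)\le\zeta(i)\le O\big(\beta_i/w(i)+\gamma\big).
\end{equation}
Let $dY$ be the change of $Y$ at an event, and let $w'$ be the value of $w$ after a Step~3. Summation by parts gives
\begin{equation}\label{eq:parts}
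\sum_{\text{events}}\ip{w-e_{i^*}}{dY}=\ip{w_{\rm end}-e_{i^*}}{Y_{\rm end}}-\sum_{\text{Steps 3}}\ip{w'-w}{Y}.
\end{equation}
Let $\mathrm{Ent}(w)=-\ip w{\log w}\in[0,\log K]$. By \eqref{eq:kkt} and $\sum_i\beta_i\le\gamma$, the first term on the right is at most $(1+c)\gamma\,\mathrm{Ent}(w_{\rm end})+O(\gamma)\lesssim B$.

At a Step~3 write $p(J)=\sum_{i\in J}p(i)$. Then $|w'(i)-w(i)|\lesssim w(i)\,(\mathbf 1\{i\in J\}+p(J))$, and so
\[
|\ip{w'-w}{\zeta}|\lesssim\sum_{i\in J}(\beta_i+\gamma w(i))+p(J)\Big(\sum_i\beta_i+\gamma\Big)\lesssim\sum_{i\in J}(\beta_i+\gamma p(i)).
\]
These terms sum to $\lesssim U\lesssim B$. The scalar $\nu$ cancels in $\ip{w'-w}Y$. By Gibbs' inequality, $\ip{w'-w}{\log w}\le\mathrm{Ent}(w)-\mathrm{Ent}(w')$, and these terms telescope to at most $\log K$. Hence \eqref{eq:parts} is $\lesssim B$ on every trajectory.

On the left of \eqref{eq:parts}, the plays contribute $\sum_t\ip{w_t}{x_t}$. By \eqref{eq:bias}, Step~1 for round $s$ contributes a term with conditional mean $b_s(i^*)-\ip w{b_s}\ge-O(\|z-z_s\|_1)$. Lemma~\ref{lem:cut}(ii) and $\sigma\lambda\le B$ now give $\E_B\sum_t\ip{w_t}{x_t}\lesssim B$. Finally, by Lemma~\ref{lem:decomposition}, \eqref{eq:doob} and \eqref{eq:abel},
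\[
\E_B\sum_t\ip{w_t}{\mu_t}\le\E_B\sum_t\ip{w_t}{x_t}+\tau\,\E_B\TV(w)\lesssim B+\tau\lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drift}
Under memory $\tau$, $\ \overline{\cD}\lesssim\sigma\lambda+\rho\lambda N/B+\sqrt{(1+\rho)N}$.
\end{lemma}
\begin{proof}
If $\sigma\le\tau$, this is Lemma~\ref{lem:cut}(v). Otherwise $\rho=\tau$ and $\tau\lambda\le\sigma\lambda\le B$. Let $v_t=p_t-q_t$, so that $\cD$ is a partial sum of $\ip{v_t}{x_t}$. By Lemma~\ref{lem:invariant}, $|v_t(i)|\lesssim(\sigma/\gamma)\,w_t(i)$. We treat the three parts of $x_t$ in Lemma~\ref{lem:decomposition} separately.

Since $\mu_t\ge0$, Lemma~\ref{lem:pulls} gives
\[
\E_B\sum_t|\ip{v_t}{\mu_t}|\lesssim\frac\sigma\gamma\,(B+\tau\lambda)\lesssim\sigma\lambda .
\]
By \eqref{eq:abel} and Lemma~\ref{lem:cut}(iv),
\[
\E_B\max_n\Big|\sum_{t\le n}\ip{v_t}{g_t-g_{t-1}}\Big|\le\tau\,\E_B\TV(v)\lesssim\tau\lambda+\frac{\tau\lambda N}B .
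\]
By Cauchy--Schwarz, $\ip{v_t}{\xi_t}^2\lesssim\sum_{i\ne i^*}w_t(i)\,\xi_t(i)^2$. We apply the variance bound of Lemma~\ref{lem:decomposition}, and then \eqref{eq:abel} to $G_t\in[0,\tau^2]^K$, to get
\[
\E_B\sum_t\ip{v_t}{\xi_t}^2\lesssim(1+\tau)N+\tau^2\,\E_B\TV(w)\lesssim(1+\tau)N+\tau^2\lambda .
\]
By \eqref{eq:doob}, the martingale part contributes $\lesssim\sqrt{(1+\tau)N}+\tau\lambda$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Let $B\ge32\sigma\lambda$ and $Q=S^2+\rho\lambda N$. Since $N\le S^2$, Lemmas~\ref{lem:fail} and~\ref{lem:drift} give
\begin{equation}\label{eq:final}
\Pb_B(\text{the stage fails})\lesssim\frac{K\Lambda+\sigma\lambda}B+\frac{\sqrt Q}B+\frac Q{B^2}.
\end{equation}

We always have $Q\le(K\Lambda+\rho\lambda)T$. So the failure probability is at most $1/4$ when $B$ exceeds a large constant times $K\Lambda+\sigma\lambda+\sqrt{(K\Lambda+\rho\lambda)T}$. If $K\Lambda\le T$, Lemma~\ref{lem:doubling} gives \eqref{eq:gapfree}. Otherwise \eqref{eq:gapfree} follows from $\R_T\le T$.

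Now let $\Dmin>0$, so that $K\Lambda\lesssim H$. By Cauchy--Schwarz and Lemma~\ref{lem:pulls},
\[
Q\le\Big(\sum_{i\ne i^*}\frac\Lambda{\Delta_i}+\frac{\rho\lambda}{\Dmin}\Big)\sum_i\Delta_iN_i\lesssim H(B+\tau\lambda).
\]
By \eqref{eq:final}, the failure probability is at most $1/4$ when $B$ exceeds a large constant times $H+\sqrt{H\tau\lambda}+\sigma\lambda$. Lemma~\ref{lem:doubling} gives \eqref{eq:gap}.
\end{proof}

\section{Adversarial}\label{app:adv}
\begin{proof}[Proof of Theorem~\ref{thm:adv}]
If $K\Lambda>T$ the bound is trivial. Otherwise, for $B\ge32\sigma\lambda$, Lemmas~\ref{lem:fail} and~\ref{lem:cut}(v) give
\[
\Pb_B(\text{the stage fails})\lesssim\frac{\sqrt{KT\Lambda}+\sigma\lambda}B+\frac{D\lambda}{B^2}.
\]
Apply Lemma~\ref{lem:doubling} with $B^*$ a large constant times $\sqrt{KT\Lambda}+\sqrt{D\lambda}+\sigma\lambda$.
\end{proof}

\section{Lower bounds}\label{app:lower}
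In the \emph{block process} with parameters $(i^*,b,\varepsilon)$, where $\varepsilon\le1/4$, time is divided into blocks of $b$ rounds. Each arm has one Bernoulli loss per block, which is repeated throughout the block. These losses are independent, with mean $1/2-\varepsilon$ for $i^*$ and $1/2$ for the other arms. The first case of the next lemma is the argument of \citet{acfs02}.

\begin{lemma}\label{lem:testing}
Let $i^*$ be uniform on $[K]$. In the block process, every algorithm has $\Pb(a_t\ne i^*)\ge1/4$ in each of the following cases:
\begin{enumerate}
\item[(i)] $b=1$ and $t\varepsilon^2\le K/32$;
\item[(ii)] the feedback available at round $t$ lies in the first $m$ blocks, where $m\varepsilon^2\le(\log K)/32$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pb_i$ be the law for $i^*=i$, and let $\Pb_0$ be the law in which all means are $1/2$.

(i) One pull of arm $i$ contributes $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ to $\mathrm{KL}(\Pb_0\|\Pb_i)$, and other pulls contribute nothing. So on the observations before round $t$, $\sum_i\mathrm{KL}(\Pb_0\|\Pb_i)\le4t\varepsilon^2$. By Pinsker's and Jensen's inequalities, $\frac1K\sum_i\Pb_i(a_t=i)\le\frac1K+\sqrt{2t\varepsilon^2/K}\le\frac34$.

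(ii) Reveal all losses in the first $m$ blocks. The likelihood ratio of $\Pb_i$ to $\Pb_0$ has second moment $(1+4\varepsilon^2)^m\le K^{1/8}$ under $\Pb_0$. By Cauchy--Schwarz,
\[
\frac1K\sum_i\Pb_i(a_t=i)\le\frac{K^{1/16}}K\sum_i\sqrt{\Pb_0(a_t=i)}\le K^{-7/16}\le\frac34.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the upper bound, note that $\smax\le d$ and $\R_T\le T$. Use \eqref{eq:gapfree} if $T_*=T$, and \eqref{eq:gap} with $H\lesssim\kappa\log T/\Delta$ otherwise.

For the lower bound, let $i^*$ be uniform. If $i^*$ always has loss $0$ and the other arms have loss $1$, the regret is at least $\min\{d,T\}/2$. It remains to prove a lower bound of order $\min\{T,\sqrt{\kappa T_*}\}$.

Let $h=\lfloor\tau/3\rfloor$ and $\kappa'=\max\{K,(\min\{d,h\}+1)\log K\}\asymp\kappa$. Take $b=1$ if $\kappa'=K$, and $b=\min\{d,h\}+1$ otherwise. Let
\[
n=\min\Big\{T,\Big\lfloor\max\Big\{\frac{\kappa'}{32\Delta^2},\frac{h+1}{4\Delta}\Big\}\Big\rfloor\Big\}\asymp T_*,\qquad
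\varepsilon=\min\Big\{\frac14,\sqrt{\frac{\kappa'}{32n}}\Big\},
\]
with $n=T$ if $\Delta=0$. Start from the block process $(i^*,b,\varepsilon)$. Divide time also into periods of $h+1$ rounds, and make each period \emph{special} independently with probability $\alpha$. In a special period, replace the losses by $0$ for $i^*$ and $1$ for the other arms.

If $\varepsilon\ge\Delta$, take $\alpha=0$. Otherwise take $\alpha=\Delta$. In that case $n>\kappa'/(32\Delta^2)$, so $n\le(h+1)/(4\Delta)$. In both cases $\E x_t(i)=\alpha+(1-\alpha)\varepsilon\ge\Delta$ for $i\ne i^*$. Given $i^*$, the vector $\ell_t$ is independent of $\ell_1,\dots,\ell_{t-h-1}$. By example~(a), the process has memory $3h\le\tau$ and gaps $\Delta$.

Since $b\le d+1$, no feedback from the current block is available at round $t$. Condition on $i^*$, the special periods, the agent's coins and the earlier blocks. Then $a_t$ is determined, and the expected regret of round $t$ is at least $\varepsilon\mathbf 1\{a_t\ne i^*\}$. In particular, no round has negative expected regret.

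The probability that a special period meets the first $n$ rounds is at most $\alpha\lceil n/(h+1)\rceil\le1/2$. If none does, these rounds follow the block process, and Lemma~\ref{lem:testing} applies to every $t\le n$, with $m=\lfloor n/b\rfloor$ in case~(ii). So the regret, averaged over $i^*$, is at least
\[
n\varepsilon/8\gtrsim\min\{n,\sqrt{\kappa'n}\}.
\]
If $n<T$ then $n\ge\lfloor\kappa'/2\rfloor\gtrsim\kappa'$. In either case the last expression is $\gtrsim\min\{T,\sqrt{\kappa T_*}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pulls}]
Use the block process with $b=\lfloor\tau/3\rfloor+1$ and $\varepsilon=\Delta$. It has memory $\tau$ by example~(a). Let $m=\lfloor(\log K)/(32\Delta^2)\rfloor\ge1$. By Lemma~\ref{lem:testing}(ii), $\Pb(a_t\ne i^*)\ge1/4$ for every $t\le\min\{T,mb\}$.
\end{proof}

\end{document}
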